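# Inexact Total Variation Steps Can Find Better Balanced Cuts than Exact Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive total variation algorithm of Bresson, Laurent, Uminsky and von Brecht interrupts each inner minimization once the balanced cut energy has dropped enough. Its theory shows that little is lost by doing so. We ask whether the cut can actually improve, and show that it can. The error left by a primal-dual inner solver carries spectral information, and the next outer step reads this error however small it is. On every graph with generic weights, if the dual variable is initialized at random, the algorithm almost surely converges to a cut that is nearly balanced or whose larger side satisfies a Cheeger-type spectral bound. This is false for the exact algorithm. On a graph with two clusters and an outlier no randomization is needed, and the adaptive algorithm reaches near-optimal energy in $O(n^2\log n)$ outer steps. From a Gaussian initial function the exact algorithm cuts off the outlier, which can be worse by a factor of order $\sqrt n/\log n$.

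## 1 Introduction

A number of works [3, 4, 7, 9, 10, 15, 16] partition graphs by minimizing ratios that involve the total variation. Consider a connected graph with vertex set $V$, $|V|=n\ge3$, edge set $\mathcal E$ and positive weights $w_e$. Write $\mathrm{Cut}(T)$ for the weight of the edges leaving $T$, and $\|f\|_{TV}=\sum_{\{x,x'\}\in\mathcal E}w_{xx'}|f(x)-f(x')|$. The Balanced Cut problem and its continuous relaxation minimize
$$
\mathcal C(T)=\frac{\mathrm{Cut}(T)}{\min(|T|,|T^c|)}\qquad\text{and}\qquad E(f)=\frac{\|f\|_{TV}}{\|f-\mathrm{med}(f)\mathbf 1\|_1},\tag{1}
$$
where $\mathrm{med}(f)$ is the $\lceil n/2\rceil$-th smallest entry. The two minima agree. Let $\mathcal S_0$ denote the set of unit vectors with median zero, and $\partial_0\|f\|_1$ the set of mean-zero subgradients of the $\ell_1$ norm. The algorithm of [3] proceeds as follows.

> **Algorithm 1.** Given $f^0\in\mathcal S_0$, repeat for $k=0,1,\dots$
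> 1. Choose $v^k\in\partial_0\|f^k\|_1$.
> 2. Let $h^k$ be the solution of the inner problem
> $$H^k=\arg\min_u\Big\{\|u\|_{TV}+\tfrac{E(f^k)}2\|u-f^k-v^k\|_2^2\Big\}.\tag{2}$$
> 3. Subtract the median from $h^k$ and normalize to obtain $f^{k+1}\in\mathcal S_0$.

We call this the *exact* algorithm. Unless stated otherwise it uses the subgradient specified in [4, 9], which equals $\mathrm{sign}(f^k)$ off the zero set of $f^k$ and is constant on that set. The *adaptive* algorithm [4] fixes $\theta\in(0,1)$ and instead takes for $h^k$ an iterate of a solver for (2) that satisfies
$$
E(f^k)\ge E(h^k)+\frac{\theta E(f^k)\|h^k-f^k\|_2^2}{\|h^k-\mathrm{med}(h^k)\mathbf 1\|_1}.\tag{3}
$$
The exact solution satisfies (3) even with $\theta=1$ [3].

The analysis in [4], like later work on inexact difference-of-convex methods [17], aims to recover the guarantees of the exact algorithm. Those guarantees concern convergence to critical points, and a critical point can be a poor cut. Better guarantees have required a special initialization or a different outer iteration. Hein and Bühler [9] start from the spectral cut of the whole graph. Shao and Yang [15] reach local optima through a new formulation and a designed subgradient. Randomizing the linearization yields directional stationarity almost surely in difference-of-convex programs [8, 13].

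In this work we ask whether the inexactness itself can improve the cut. The key point is that $v^k$ depends only on the *order* of the entries of $f^k$. Near an unbalanced cut, an exact solve makes the larger side flat and erases this order. An inexact solve leaves a small error there, and the slowest mode of the error is a Fiedler vector of that side. The next subgradient therefore proposes a spectral partition that the exact algorithm never sees.

Several ingredients have precedents. Liang, Fadili and Peyré [11] showed that primal-dual iterations linearize near a non-degenerate solution. Reading clusters from the residual of an averaging process is the idea behind [1, 12]. Our use of the Borel–Cantelli lemma parallels [8, 13], and the alternative "balanced cut or large expander" is familiar from expander decomposition [14]. To our knowledge, it has not been shown before that the inner error improves the output of a total variation clustering algorithm.

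## 2 The Adaptive Algorithm

Orient the edges and set $\nabla_eu=u(x)-u(x')$ for $e=(x,x')$. Define $\nabla^*$ by $\langle\nabla^*y,u\rangle=\sum_ew_ey_e\nabla_eu$, so that $L=\nabla^*\nabla$ is the graph Laplacian. Let $\mathcal Y=[-1,1]^{\mathcal E}$, and let $\mathrm{clip}$ denote projection onto $\mathcal Y$.

As in [4] we solve (2) by the method of Chambolle and Pock [6]. We use fixed steps $\sigma,\tau>0$ with $\sigma\tau\|L\|<1$. Dropping the index $k$, put
$$s=\sigma\tau,\qquad\alpha=\tau E(f),\qquad u^{-1}=u^0=f,\qquad \bar u^m=2u^m-u^{m-1}.$$
Given a dual start $y^0$, the solver reads
$$
y^{m+1}=\mathrm{clip}(y^m+\sigma\nabla\bar u^m),\tag{4}
$$
$$
(1+\alpha)(u^{m+1}-f)=u^m-f+\alpha v-\tau\nabla^*y^{m+1}.\tag{5}
$$
A saddle point is a pair $(H,y)$ with $y\in\mathcal Y$, $\nabla^*y=E(f)(f+v-H)$ and $y_e\nabla_eH=|\nabla_eH|$ for all $e$. By [6, Theorem 1] the iterates converge to a saddle point. Moreover, their distance from any saddle point never exceeds a constant times the initial distance, where the constant depends only on $\sigma$, $\tau$ and the graph.

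In an *adaptive run*, $h^k=u^{M_k}$ for an index $M_k\ge1$ at which (3) holds. Any measurable rule may choose the index, provided it returns one whenever $H^k\ne f^k$. This covers both stopping conditions of [4]. It also covers rules that additionally demand any positive accuracy. We work in exact arithmetic and do not cap either loop.

We consider the *zero* dual start $y^0=0$ and *random* dual starts. By the latter we mean that, given the past, $y^0$ has a density that is bounded below on $\mathcal Y$ by a fixed positive constant. For example, one may add Gaussian noise of any fixed variance to zero or to the last dual iterate of the previous solve.

We establish three differences from the exact algorithm.

1. **No ties.** The adaptive iterates almost surely have distinct entries, so the solver alone determines $v^k$ (Lemma 2).
2. **A spectral guarantee.** With random dual starts, the larger side of an unbalanced limiting cut satisfies a Cheeger-type bound (Theorem 1).
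3. **Fast escape.** With the zero dual start, the adaptive algorithm can leave in polynomially many steps a cut that traps the exact algorithm. Random tie-breaking can need exponentially many steps to leave it (Theorem 2).

## 3 Notation and Properties of the Algorithm

### 3.1 Notation

Let $\Delta$ be the largest weighted degree, so that $0<\min\mathcal C\le E\le\Delta$. Write $v(T)=\sum_{x\in T}v(x)$. A *level cut* of $f$ is a nonempty proper subset of $V$ of the form $\{f>t\}$ or $\{f\le t\}$.

For $f\in\mathcal S_0$ and $v\in\partial_0\|f\|_1$ define the slack $D(T)=\mathrm{Cut}(T)-E(f)v(T)$. For the sets $T_t=\{f>t\}$ we have
$$
v(T_t)=\min(|T_t|,|T_t^c|),\qquad \int D(T_t)\,dt=\|f\|_{TV}-E(f)\langle v,f\rangle=0.\tag{6}
$$
The first identity holds because $v=1$ on $T_t$ or $v=-1$ on $T_t^c$. The second is the coarea formula.

We say that $v$ *certifies* $f$ if $D(T)\ge0$ for all $T$. By the max-flow min-cut theorem this is equivalent to $E(f)v\in\nabla^*\mathcal Y$, and hence to $H=f$. In this case (6) shows that every level cut $T$ of $f$ has $\mathcal C(T)=E(f)$.

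For a connected induced subgraph $P$, let $\mu(P)$ be the second smallest eigenvalue of its Laplacian $L_P$. A *sweep set* of $P$ is a nonempty proper subset $\{\phi>t\}$ of $P$, where $\phi$ is a Fiedler vector, i.e. an eigenvector for $\mu(P)$. The complement in $P$ of a sweep set is again a sweep set. Cheeger's inequality (see [5] for weighted graphs) provides a sweep set $R$ with $|R|\le|P|/2$ and
$$w(R,P\setminus R)\le\sqrt{2\Delta\mu(P)}\,|R|.$$

### 3.2 Properties of the Iterates

We first collect quantitative forms of the basic convergence properties. Put $r_k=\|h^k-f^k\|_2$. As $\|h^k-\mathrm{med}(h^k)\mathbf 1\|_1\le\|h^k\|_1\le\sqrt n(1+r_k)$, inequality (3) gives
$$
E(f^{k+1})\le\Big(1-\frac{\theta r_k^2}{\sqrt n(1+r_k)}\Big)E(f^k).\tag{7}
$$
Thus $r_k\to0$ and $\|f^{k+1}-f^k\|_2\to0$ along any infinite run, as in [4].

Next, unrolling (5) shows that
$$u^m-f=\big(1-(1+\alpha)^{-m}\big)\big(v-\nabla^*\tilde y/E(f)\big),$$
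where $\tilde y\in\mathcal Y$ is a convex combination of $y^1,\dots,y^m$. The exact solution satisfies such an identity with prefactor one. In either case, summing over a set $T$ yields
$$
E(f^k)|v^k(T)|\le\mathrm{Cut}(T)+(\Delta+1/\tau)\|h^k-f^k\|_1.\tag{8}
$$
Passing to the limit in (8) and using (6), we obtain the following.

**Lemma 1 (Limit Points).** *Consider an infinite run, exact or adaptive, and let $\lambda=\lim E(f^k)$.*

1. *If $(f^*,v)$ is a limit point of $(f^k,v^k)$, then $v$ certifies $f^*$. If $\{f^k\}$ has finitely many limit points, then it converges.*
2. *If $T$ is a level cut of infinitely many $f^k$, then $\mathcal C(T)\ge\lambda$.*

The second statement is strongest when the iterates have many level cuts. Call $f$ *tie-free* if its entries are distinct. Then $\partial_0\|f\|_1$ consists of a single vector. Its entries lie in $\{0,\pm1\}$, and in $\{\pm1\}$ when $n$ is even.

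**Lemma 2 (No Ties).** *Given the graph and $\sigma$, all but countably many $\tau$ have the following property. If $f^0$ has a density on $\mathcal S_0$ and the dual starts are zero or random, then almost surely all iterates of an adaptive run are tie-free.*

*Proof.* Fix a strict ordering of the entries. The corresponding part $\Omega$ of $\mathcal S_0$ is a connected open subset of an $(n-2)$-sphere, on which $v$ is constant and $E$ is analytic. Fix also $m$ and a pattern that specifies, for each edge and each of the first $m$ iterations, whether the clip returns $1$, $-1$ or its argument.

With these choices (4) and (5) express $u^m$ as a function $U(\tau,f,y^0)$. It is analytic on $(-1/\Delta,\infty)\times\Omega\times\mathbb R^{\mathcal E}$, and $U(0,f,y^0)=f$. Let $J(\tau,f,y^0)$ be the Jacobian determinant at $r=1$ of
$$
(r,f)\mapsto rU(\tau,f,y^0)\in\mathbb R^n/\mathbb R\mathbf 1 .
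$$
Then $J\ne0$ at $\tau=0$. Choose one $\hat f\in\Omega$ and discard the countably many zeros of $\tau\mapsto J(\tau,\hat f,0)$. Do this for every ordering, every $m$ and every pattern.

For any remaining $\tau$, both $J(\tau,\cdot,0)$ and $J(\tau,\cdot,\cdot)$ vanish only on null sets. So for $y^0=0$, and for almost every $y^0$, the displayed map pulls null sets back to null sets. Vectors with a tie form a null cone, as do vectors whose normalization lies in a given null subset of $\mathcal S_0$. Taking a countable union, we see that if $f^k$ has a density then $f^{k+1}$ avoids any given null set almost surely. Induction completes the proof. ∎

We call the values of $\tau$ allowed by Lemma 2 *regular*.

## 4 A Spectral Guarantee for the Limiting Cut

In this section the weights are *generic*, meaning linearly independent over $\mathbb Q$. Almost every choice of weights is generic. Different bipartitions cut different sets of edges, so the ratio of their cut weights is irrational.

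A certified function therefore has only one level cut up to complement, and so takes two values. In particular it is not tie-free. By Lemmas 1 and 2, an adaptive run is almost surely infinite and converges to a two-valued $f^*$. Let $S$ and $P$ be its two sides, with $|S|\le|P|$, and let $\lambda=\mathcal C(S)$.

Suppose that $v\in\{0,\pm1\}^n$ certifies $f^*$. By genericity, the only nonempty proper set with zero slack is the side on which $f^*$ is larger. Orient the edges of the cut away from that side. All slacks remain nonnegative if we slightly reduce the weights of the other edges. The max-flow min-cut theorem then gives a $y^*$ with
$$
\nabla^*y^*=\lambda v,\qquad y^*_e=1\ \text{ on the cut},\qquad|y^*_e|<1\ \text{ elsewhere}.
$$
Any connected component $Q$ of $S$ or of $P$ thus satisfies $\lambda|v(Q)|=\mathrm{Cut}(Q)$. Hence $S$ and $P$ are both connected.

### The Order of the Inner Iterates

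The next lemma holds for every inner iterate at once, so the stopping rule plays no role.

**Lemma 3 (Fiedler Ordering).** *Let $f^*$ and $v$ be as above, assume $\mu(P)<\tau\lambda^2/(4\sigma)$, and let $\phi$ be a Fiedler vector of $P$. There are a neighborhood $\mathcal U$ of $f^*$ and a set $Y\subset\mathcal Y$ of positive measure with the following property. If the solver runs with data $(f,v)$, where $f\in\mathcal U$ and $y^0\in Y$, then for all $m\ge1$ we have $u^m(x)>u^m(x')$ whenever*

- *$f^*(x)>f^*(x')$, or*
- *$x,x'\in P$ and $\phi(x)>\phi(x')$.*

*Proof.* We first find a saddle point near $(f^*,y^*)$. Let $H$ be obtained by averaging $f+v-\nabla^*y^*/E(f)$ over $S$ and over $P$. As $f\to f^*$ we have $H\to f^*$. The vector $E(f)(f+v-H)-\nabla^*y^*$ tends to zero and sums to zero on each side. Since the sides are connected, it equals $\nabla^*z$ for some $z\to0$ that vanishes on the cut. Then $(H,y^*+z)$ is a saddle point.

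By the stability of the solver, all $(u^m,y^m)$ stay as close as we wish to $(f^*,y^*)$ once $(f,y^0)$ lies in a small neighborhood $\mathcal N$ of that point. This gives the first ordering. It also shows that $y^m=1$ on the cut for $m\ge1$, and that no other edge is ever clipped.

Let $e^m$ be the restriction of $u^m$ to $P$, minus its mean. Subtracting consecutive instances of (5) gives
$$
(1+\alpha)(e^{m+1}-e^m)=e^m-e^{m-1}-sL_P(2e^m-e^{m-1}),\qquad m\ge1.\tag{9}
$$
On an eigenspace of $L_P$ with eigenvalue $\nu$, the characteristic polynomial is
$$
p_\nu(\zeta)=(\zeta-1)\big((1+\alpha)\zeta-1\big)+s\nu(2\zeta-1).
$$
Its discriminant is $\alpha^2-4s\nu+4s^2\nu^2$. As $s\nu<1$, its coefficients alternate in sign, so its real roots are positive.

Write $\mu=\mu(P)$. Our assumption gives $4s\mu<\alpha^2$ for $f$ near $f^*$. Hence $p_\mu$ has real roots $\rho>\rho'>0$, and $\rho>\frac{2+\alpha}{2+2\alpha}>\frac12$. For $\nu>\mu$ we have $p_\nu>p_\mu\ge0$ on $[\rho,\infty)$. Any non-real roots of $p_\nu$ have squared modulus $(1-s\nu)/(1+\alpha)<\rho\rho'$. Thus $\rho$ strictly dominates all other roots for $\nu\ge\mu$, uniformly for $f$ near $f^*$.

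Let $\zeta_1,\zeta_2$ be the roots of $p_\nu$ and put $c_m(\nu)=\sum_{j=0}^{m-1}\zeta_1^j\zeta_2^{m-1-j}$. On the eigenspace of $\nu$, the solution of (9) is
$$c_m(\nu)e^1-\zeta_1\zeta_2c_{m-1}(\nu)e^0.$$
We have $c_m(\mu)\ge\rho^{m-1}$, and $|c_m(\nu)|\le K\rho^{m-1}$ for all $\nu\ge\mu$, with $K$ independent of $m$ and $f$. For any $\gamma$ it follows that
$$
\big\|e^m/c_m(\mu)-\gamma\phi\big\|_2\le K\|e^1-\gamma\phi\|_2+2K\|e^0\|_2 .
$$

Finally, let $\hat y$ equal $y^*-\epsilon\nabla\phi$ on the edges inside $P$ and $y^*$ elsewhere. Fix $\epsilon>0$ so small that $\hat y\in\mathcal Y$ and $(f^*,\hat y)$ lies in the interior of $\mathcal N$. For this input $y^1=\hat y$, $e^0=0$ and $e^1=\gamma\phi$ with $\gamma=\tau\epsilon\mu/(1+\tau\lambda)>0$. As $e^0$ and $e^1$ depend continuously on $(f,y^0)$, the last display gives the second ordering for all inputs near $(f^*,\hat y)$. ∎

### The Limiting Cut

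**Theorem 1 (Spectral Guarantee).** *Suppose that the weights are generic, $\tau$ is regular, the dual starts are random and $f^0$ has a density. Almost surely an adaptive run converges to a two-valued function whose smaller side $S$ and larger side $P$ satisfy*
$$
\mu(P)\ \ge\ \mathcal C(S)^2\,\min\Big\{\frac{1}{2\Delta}\Big(1-\frac{|S|}{|P|}\Big)^2,\ \frac{\tau}{4\sigma}\Big\}.\tag{10}
$$
*Moreover, if $\mu(P)<\tau\,\mathcal C(S)^2/(4\sigma)$, then $\mathcal C(R)\ge\mathcal C(S)$ for every sweep set $R$ of $P$.*

*Proof.* We have already established convergence. Some $v$ occurs infinitely often among the $v^k$, and it certifies the limit $f^*$ by Lemma 1. There are only finitely many possible triples $(f^*,v,R)$, so for the last assertion we may fix one.

Choose the Fiedler vector $\phi$ so that $R$ holds its largest values if $P$ is the upper side of $f^*$, and its smallest values otherwise. Take $\mathcal U$ and $Y$ from Lemma 3. Whenever $f^k\in\mathcal U$, $v^k=v$ and the $k$-th dual start lies in $Y$, the set $R$ is a level cut of $f^{k+1}$.

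The first two conditions are determined by the past, and the third has conditional probability bounded below. By Lévy's conditional Borel–Cantelli lemma, if the first two hold infinitely often then almost surely all three do. Lemma 1 now gives $\mathcal C(R)\ge\lambda$.

To prove (10) we may assume $\mu(P)<\tau\lambda^2/(4\sigma)$. Let $R$ be the sweep set from Cheeger's inequality, and apply what we have just proved to both $R$ and $P\setminus R$:
$$
\begin{aligned}
2w(R,P\setminus R)&=\mathrm{Cut}(R)+\mathrm{Cut}(P\setminus R)-\mathrm{Cut}(S)\\
&\ge\lambda\big(|R|+\min(|P|-|R|,|S|+|R|)-|S|\big)\\
&=\lambda\min(|P|-|S|,2|R|)\ \ge\ 2\lambda|R|\,(1-|S|/|P|).
\end{aligned}
$$
Hence $\sqrt{2\Delta\mu(P)}\ge\lambda(1-|S|/|P|)$. ∎

Loosely speaking, the algorithm can settle on a lopsided cut only if no substantially more balanced cut is much better. The step size condition in the next statement holds, for example, when $\sigma=1/2$ and $1/2\le\tau\Delta<1$.

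**Corollary 1.** *If in addition $\tau\Delta\ge\sigma$, then almost surely*
$$\mathcal C(S)\le\sqrt{18\Delta\,\mathcal C(T)}\qquad\text{for every } T \text{ with } 2|S|\le|T|\le n/2.$$

*Proof.* If such a $T$ exists then $|S|\le|P|/3$, so (10) gives $\mu(P)\ge2\lambda^2/(9\Delta)$. Both $T\cap P$ and $P\setminus T$ have at least $|T|/2$ vertices. Therefore
$$\mathrm{Cut}(T)\ge\mu(P)\,|T\cap P|\,|P\setminus T|/|P|\ge\mu(P)|T|/4.\qquad∎$$

**Remark 1.** Both the square and the balance factor in (10) are needed. Under the median-free stopping condition strict local minima are stable [4, Lemma 2], so generic perturbations of the following cuts occur as limits.

- Take a path with unit weights, except for weight $1/4$ after vertex $n/4$. The optimal cut has $\lambda=1/n$ and $\mu(P)=O(n^{-2})$.
- Take a 4-cycle with weights $1,\epsilon,1,\epsilon$. Cutting the two heavy edges gives a strict local minimum with $|S|=|P|$, $\lambda=1$ and $\mu(P)=2\epsilon$.

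## 5 Two Clusters and an Outlier

Theorem 1 uses random dual starts and provides no rate. We now give a family of graphs on which the same mechanism works deterministically and quickly.

Let $n=2N$ and $V=A\cup B\cup\{x_0\}$, where $|A|=N$ and $|B|=N-1$. Put $W=A\cup B$. The graph is complete, with three kinds of edges:

- *cluster edges*, of weight $1/|A|$ inside $A$ and $1/|B|$ inside $B$;
- *cross edges*, of weight $b/(n-1)$ between $A$ and $B$;
- *outlier edges*, of weight $\delta/(n-1)$ between $x_0$ and $W$.

We assume $n^{-1/2}\log n\le b\le\delta^3$ and $0.1\le\sigma\tau\le0.9$. For small $\delta$ this gives $\Delta\le2$ and $\sigma\tau\|L\|<1$. Note that
$$
\mathcal C(\{x_0\})=\delta,\qquad \mathcal C(A)=\frac{b(N-1)+\delta}{n-1},\qquad\mathcal C(B)=\frac{bN+\delta}{n-1}.
$$
Thus the planted cuts have ratio about $b/2$. Every edge has weight at least $b/(n-1)$, so no cut has ratio below $b/2$. A function *separates* the clusters if one of its level cuts contains $A$ and misses $B$.

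**Theorem 2 (Adaptive versus Exact).** *Fix $\sigma$ and $\theta$. The following hold for all sufficiently small $\delta$ and all sufficiently large $n$.*

**(a)** *Use the zero dual start, a regular $\tau$ and any $f^0$ with a density. Almost surely an adaptive run satisfies $E(f^k)\le b$ for all $k\ge3\theta^{-1}n^2\log n$. It converges to a two-valued function that separates the clusters.*

**(b)** *Obtain $f^0$ from a standard Gaussian vector by subtracting the median and normalizing. With probability $1-o(1)$ the exact algorithm converges to $\pm\mathbf 1_{x_0}$, which has energy $\delta$.*

**(c)** *At $f=\mathbf 1_{x_0}$, choose $v$ uniformly from $\partial_0\|f\|_1\cap\{\pm1\}^n$. The exact step moves with probability at most $2e^{-b^2n/5}$.*

For $b=n^{-1/2}\log n$, the limiting energies in (a) and (b) differ by a factor of order $\sqrt n/\log n$. For $b=\delta^3$, part (c) shows that random tie-breaking needs exponentially many attempts.

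Below, constants in $O(\cdot)$ depend only on $\sigma$, and $o(\cdot)$ refers to $n\to\infty$ with $\delta$ fixed.

### Short Steps

Given a set $T$, form $T'$ by moving the minority part of each cluster to the side of the majority. Let $j$ be the number of vertices moved. This removes weight at least $j/2$ from the cut and adds at most $j(b+\delta)$. Whenever $E(f)\le1/10$ we therefore have
$$
D(T)\ge D(T')+0.3j.\tag{11}
$$
Put $\varepsilon=n^{-1/4}$, and call a step *short* if $\|h-f\|_1\le\varepsilon$.

**Lemma 4.** *Suppose that $f$ is tie-free, $E(f)>b$ and the step from $f$ is short. Then $f$ does not separate the clusters, and*
$$
\sum_{x\in W}|f(x)|=O(\varepsilon),\qquad E(f)=\delta+O(\varepsilon),\qquad|v(A)|=O(bn/\delta).
$$

*Proof.* By (8) every slack is at least $-O(\varepsilon)$. As $|v(x_0)|=1$, we get $E(f)\le\delta+O(\varepsilon)$, so (11) applies. Let $T=T_t$ with $\min_Wf\le t<\max_Wf$.

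If $T'$ contains both clusters or neither, then $j\ge1$ and $v(T)\le1+j\le2j$. If $T'$ contains exactly one cluster, then (6) and (8) give
$$
N-1-2j\le v(T')\le\frac{bN/2+\delta+O(\varepsilon)}{b}=\frac N2+O(\sqrt n).
$$
Hence $j\ge N/5\ge v(T)/5$. In particular $f$ does not separate the clusters.

In both cases (11) gives $D(T)\ge j/4\ge v(T)/20$. The median $0$ lies between $\min_Wf$ and $\max_Wf$, so the integral of $v(T_t)$ over these thresholds is at least $\sum_W|f|$. The other thresholds contribute at least $-O(\varepsilon)$ to the integral in (6). This proves the first estimate. The second follows since $\|f\|_2=1$, and the third follows from (8). ∎

In other words, above energy $b$ the algorithm can slow down only near the outlier. We next show that a short step there necessarily reveals the clusters.

**Lemma 5.** *Under the hypotheses of Lemma 4, and with the zero dual start, $h=u^M$ separates the clusters.*

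*Proof.* After changing all signs if necessary, $f(x_0)=1-o(1)$ and $v(x_0)=1$. Let $a(u)$ be the mean of $u$ on $A$ minus its mean on $B$. If $v(A)=i$ then $v(B)=-1-i$, so
$$\kappa:=a(v)=\frac iN+\frac{i+1}{N-1}.$$
Since $i$ is an integer, $|\kappa|\ge1/N$. Reversing the sign of $a$ if necessary and using Lemma 4, we have $1/N\le\kappa=O(\delta^2)$.

Orient the cross edges so that $a(u)$ is the average of $\nabla_eu$ over them, and orient the outlier edges away from $x_0$. Put $a_m=a(u^m)$, $\bar a_m=a(\bar u^m)$ and $d_m=a_m-a_{m-1}$. Let $\xi^m$ and $\bar\xi^m$ be the restrictions of $u^m$ and $\bar u^m$ to $W$, with the two cluster means subtracted. Lemma 4 and shortness give
$$
|a_0|+|a_M|=O(\varepsilon/n)=O(n^{-5/4}).\tag{12}
$$

*Step 1: the first iterations.* Let $m_0=\lceil2/\sigma\rceil$ and $m_1=3m_0$. Induction over the boundedly many $m\le m_1$ gives $\|u^m-f\|_\infty=O(\delta)$, and $y^m=O(\delta)$ on the edges inside $W$. These edges are therefore not clipped, while $y^m\ge\min(1,m\sigma/2)$ on the outlier edges. Let $\omega_m\in[0,1]$ be the average of $1-y^m$ over the outlier edges. It vanishes for $m\ge m_0$.

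Apply $a$ to the update (5) for $u^m$. The cluster edges contribute nothing. In absolute value, the cross edges contribute at most $b\sum_{l<m}|\bar a_l|$, and the outlier edges at most $\tau\delta\omega_m/(N-1)\le2\alpha\kappa\omega_m$. As $a_0=o(\alpha\kappa)$, we find $a_m=O(\alpha\kappa)$ and
$$
|d_m-\alpha\kappa|\le(2\omega_m+O(\delta))\,\alpha\kappa,\qquad1\le m\le m_1.\tag{13}
$$
Consequently $a_{m_1-1}>0$ and $\alpha\kappa/2\le d_{m_1}\le2\alpha\kappa$.

At the vertex $x_0$, equation (5) reads
$$(1+\alpha)(u^m-f)(x_0)=(u^{m-1}-f)(x_0)+\tau\delta\omega_m+O(\varepsilon).$$
If $M<m_1$, shortness would force $\omega_m=o(1)$ for all $1\le m\le M$. Then (13) would give $a_M\ge\alpha\kappa/2$, contrary to (12). Thus $M\ge m_1$.

*Step 2: the later iterations.* From time $m_1$ on, consider a modified iteration that keeps $y=1$ on the outlier edges and never clips the cluster edges. Step 3 will show that it is the true iteration.

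On a cross edge, let $\chi_e\in[0,1]$ be the fraction of the increment $\sigma\nabla_e\bar u^m$ that survives clipping. Subtracting consecutive instances of (5) gives, for $m\ge m_1$,
$$
(1+\alpha)d_{m+1}=d_m-sb\,\operatorname{avg}_e(\chi_e\nabla_e\bar u^m),\tag{14}
$$
$$
(1+\alpha)(\xi^{m+1}-\xi^m)=\xi^m-\xi^{m-1}-s\bar\xi^m+O\big(b\max_e|\nabla_e\bar u^m|\big).\tag{15}
$$
Here $e$ ranges over the cross edges, and the error term is in the maximum norm.

With $\alpha=b=0$, recursion (15) acts on each pair $(\xi^m(x),\xi^{m-1}(x))$ by the matrix
$$Q=\begin{pmatrix}2-2s&s-1\\1&0\end{pmatrix}.$$
Its spectral radius is $\sqrt{1-s}\le\sqrt{0.9}<0.95$. The norm $|z|_*=\sup_{l\ge0}0.95^{-l}|Q^lz|_\infty$ therefore satisfies $|z|_\infty\le|z|_*=O(|z|_\infty)$ and $|Qz|_*\le0.95|z|_*$. Put
$$X_m=\max_{x\in W}|(\xi^m(x),\xi^{m-1}(x))|_*.$$
Then $X_{m_1}=O(\delta)$, and $|\nabla_e\bar u^m-\bar a_m|\le6X_m$ on the cross edges.

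Let $\eta=\alpha/2$ and $q=0.96$, and take $\delta$ so small that $q(1+\eta)^6\le1$. We claim that
$$
0<a_{m-1}\le(1+\eta)a_m\qquad\text{for all }m\ge m_1.\tag{16}
$$
This holds at $m_1$ by Step 1. Whenever it holds at $m$, we have $(1-\eta)a_m\le\bar a_m\le2a_m$, and (15) gives
$$
X_{m+1}\le(0.95+O(\delta))X_m+O(b)a_m\le q\max(X_m,a_m/10).\tag{17}
$$
Let $m_2\le\infty$ be the first time $m\ge m_1$ with $X_m\le a_m/10$. Suppose that (16) holds up to time $m$. There are two cases.

- If $m<m_2$, then for $m_1\le l\le m$ we have $X_l\le q^{l-m_1}X_{m_1}$ and $|\nabla_e\bar u^l|\le26X_l$. The increments on a cross edge therefore total $O(\delta)$. No cross edge is clipped, and $\chi_e=1$.
- If $m\ge m_2$, then (16) and (17) propagate the bound $X_m\le a_m/10$. Hence $\nabla_e\bar u^m>0$ on every cross edge.

In both cases the average in (14) lies in $[0,2a_m]$. Since $d_m\ge-\eta a_m$, we obtain
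$$
-(\eta+2b)a_m\le(1+\alpha)d_{m+1}\le d_m.\tag{18}
$$
The bound $b\le\delta^3$ implies $(\eta+2b)(1+\eta)\le\eta(1+\alpha)$ for small $\delta$. Thus $d_{m+1}\ge-\eta a_m/(1+\eta)$, which is (16) at time $m+1$.

*Step 3: the modification has no effect.* By (18), $a_m\le a_{m_1}+d_{m_1}/\alpha=O(\kappa)$. Then (17) gives $X_m=O(\delta)$. Equation (5) at $x_0$ gives
$$|(u^m-f)(x_0)|\le O(\delta)+|1-\delta/E(f)|=O(\delta).$$
As $u^m-f$ sums to zero, it follows that $\|u^m-f\|_\infty=O(\delta)$ for all $m$. Hence $\nabla_e\bar u^m>0$ on the outlier edges, and (4) does keep them at $1$.

On the cluster edges $y^m=\nabla\psi^m$ with $\psi^m=\sigma\sum_{l<m}\bar\xi^l$. These edges contribute exactly $\psi^m$ to $\nabla^*y^m$. All other terms in (5) are $O(\delta)$, so $\|\psi^m\|_\infty=O(\delta)$. Thus (4) never clips a cluster edge.

*Step 4: the stopping time.* Suppose that $m_1\le M<m_2$. Using $X_{m_1}\le1$ and (16),
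$$
a_M/10<X_M\le q^{M-m_1}\le(1+\eta)^{-6(M-m_1)}\le(a_M/a_{m_1})^6 .
$$
As $a_{m_1}\ge\alpha/n$, this gives $a_M^5\ge(\alpha/n)^6/10$. That contradicts (12) for large $n$, since $6/5<5/4$. Therefore $M\ge m_2$, and $\nabla_eu^M\ge a_M-2X_M>0$ on every cross edge. ∎

### Proof of Theorem 2

**(a)** If a vector $v\in\{\pm1\}^n$ certifies $f$, then $E(f)\le\mathrm{Cut}(\{x_0\})=\delta$. By (6) and (11), $f$ is then constant on each cluster. Lemma 2 therefore shows that the run is almost surely infinite and tie-free.

Suppose $E(f^{k+1})>b$. If step $k$ is short, then $f^{k+1}$ separates the clusters by Lemma 5, so step $k+1$ is not short by Lemma 4. One of the two steps thus has $r\ge n^{-3/4}$, and (7) gives
$$E(f^{k+2})\le\Big(1-\frac{\theta}{2n^2}\Big)E(f^k).$$
Since $E(f^0)/b\le2/b\le\sqrt n$, the bound on $k$ follows.

By Lemma 1, every limit point is constant on each cluster, and all its level cuts have ratio $\lambda\le b$. The ratios of $\{x_0\}$, $A$ and $B$ are distinct, and the first exceeds $b$. So $\lambda$ determines a single planted cut, and the run converges.

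**(b)** Let $W_\pm=\{x\in W:v^0(x)=\pm1\}$. Let $\Pi$ denote averaging over the three classes $W_+$, $W_-$ and $\{x_0\}$. With probability $1-o(1)$,
$$\|f^0\|_\infty=O\big(\sqrt{\log n/n}\big)=o(b),\qquad |v^0(A)|\le\sqrt{n\log n}=o(bn).$$
On this event every $x\in W_\pm$ has $w(x,W_\mp)=\frac12+\frac b4+o(b)$.

Given $u$, put $z=u-\Pi u$. Edges inside $W_\pm$ have weight at least $b/n$, and $z$ sums to zero on each class. These edges therefore contribute at least $\frac{b(N-1)}{2n}\|z\|_1$ to $\|u\|_{TV}$.

On an edge between classes we use
$$|\nabla_eu|\ge|\nabla_e\Pi u|+\mathrm{sign}(\nabla_e\Pi u)\nabla_ez.$$
In the weighted sum of the last terms, the coefficient of $z(x)$ is constant on each class up to $o(b)$. That sum is therefore $o(b)\|z\|_1$, and so
$$\|u\|_{TV}\ge\|\Pi u\|_{TV}+\tfrac b6\|z\|_1.$$
With $g=f^k+v^k$, the objective in (2) at $u$ thus exceeds its value at $\Pi u$ by at least
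$$\big(b/6-2\|g-\Pi g\|_\infty\big)\|z\|_1.$$

For $k=0$ we have $\|g-\Pi g\|_\infty=o(b)$, so $f^1$ is constant on each class. Then so is $v^1$, and by induction so are all later $f^k$ and $v^k$.

For these subgradients $|v^k(x_0)|=1$, unless the zero set of $f^k$ is $\{x_0\}\cup W_\pm$. In that case $|v^k(x_0)|=|W_\mp|/(|W_\pm|+1)\ge\frac12$. By (8), $\lambda\le2\delta$. Every cut that parts $W_+$ from $W_-$ has ratio at least $\frac12-o(1)$. Up to complement, the only level cut of a limit point is therefore $\{x_0\}$. Lemma 1 gives convergence.

**(c)** By (11), $v$ certifies $\mathbf 1_{x_0}$ as soon as $\delta v(T)\le\mathrm{Cut}(T)$ for all unions $T$ of $A$, $B$ and $\{x_0\}$. This is automatic unless $T$ contains exactly one cluster. In that case $\mathrm{Cut}(T)\ge b(N-1)/2$ and $|v(T)|\le|v(A)|+1$, so it suffices that $|v(A)|\le bN$. By Hoeffding's inequality for sampling without replacement [2], this fails with probability at most $2e^{-(bN-1)^2/n}\le2e^{-b^2n/5}$. ∎

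**Remark 2.** The proof of (b) is unchanged if each weight is perturbed by at most $n^{-2}$, so the weights may be taken generic. The exact limit then has $\mathcal C(S)=\delta+o(1)$ and $\mu(P)\le\delta^3+o(1)$, which violates (10). Theorem 1 thus holds at every positive inner accuracy and fails for exact solves.

We do not know whether Theorem 1 holds on all generic graphs with the zero dual start. Note also that Theorem 2 counts outer steps only, and does not bound the number of inner iterations.
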